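# Tail dimension reduction in high dimension when the tail has a single peak

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tail dimension reduction subspace carries the information that a covariate $X\in\mathbb R^p$ holds about the large values of a response $Y$. We show that such a subspace, of any fixed and unknown dimension $q$, can be estimated from $n$ observations in $O(np^2+n\ln n)$ operations when the conditional tail is heaviest at a single interior point of the reduced space. The low-dimensional projections of $X$ must be sub-exponential with bounded densities, but no linearity or ellipticity condition is needed. The covariates of the largest responses flatten along the subspace, so that their smallest principal components estimate it, and $q$, consistently as soon as $p/n\to0$. Under smoothness of order $s>1$ and a second-order condition of order $\kappa$, an explicit correction reaches the rate $(p/n)^{1/(2+1/\kappa)}+n^{-s/q}$ up to logarithms. For heavy tails, this is minimax up to logarithms when $q\le s(2+1/\kappa)$, and we derive rates for conditional extreme quantiles. We also show that tail conditional independence and regular variation alone do not allow consistent estimation of the subspace or of its dimension.

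**Keywords** – Extreme quantile, dimension reduction, principal components, multi-index model, minimax rate.

**AMS Subject classifications** – 62G32, 62H25, 62G08, 62C20.

## 1 Introduction

Let a real response $Y$ be observed together with a covariate $X\in\mathbb R^p$. Estimating a conditional quantile beyond the range of the sample requires many large responses near the covariate value of interest, and these are unavailable unless $p$ is very small. Gardes [13] proposed to assume that the conditional tail, though not the whole conditional distribution, depends on $X$ only through $B_0^\top X$, where $B_0$ has $q<p$ columns. The span of $B_0$ is called a Tail Dimension Reduction (TDR) subspace. He obtained the rate of a kernel estimator of extreme quantiles when $B_0$ is known. He also proposed an estimator of $B_0$, and left three questions open.

(a) Can the subspace be estimated consistently?

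(b) Can it be computed when $p$ is large and $q>1$? His criterion has $2^{p-q}$ terms and is minimized by local search.

(c) How should $q$ be chosen?

Later work gives partial answers. Aghbalou *et al.* [1] adapt the inverse regression methods of Li [20] and Cook and Weisberg [7] to extremes. Their estimators are fast, but they rely on linearity conditions on $X$ and may find only part of the subspace. Chen and Zeng [4] extend this approach to heavy-tailed covariates. Gardes and Podgorny [14] estimate consistently the subspace on which the tail index depends, by an optimization over $p\times q$ matrices. Single-index models are studied by Bousebata *et al.* [2], Xu *et al.* [25] and Yoshida [27]. The last paper obtains the rate $n^{-1/(2+1/\kappa)}$ for fixed $p$, assuming that its profile criterion is convex. Chen and Zhou [5] allow large $p$ in generalized linear models.

The same difficulty arises in ordinary multi-index regression (see Bruna and Hsu [3]). The methods of Hristache *et al.* [17] and Dalalyan *et al.* [8] need no linearity condition, but they start from a $p$-dimensional smoother. Spectral methods that work with nearly $p$ observations, such as the filtered principal components of Chen and Meka [6], exploit Gaussian covariates. Diakonikolas *et al.* [11] treat log-concave covariates by means of polynomials of higher degree.

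This paper answers (a), (b) and (c) when the conditional tail is heaviest at one interior point $u_0$ of the reduced space. The covariates of the largest responses then accumulate near the affine space $\{x:B_0^\top x=u_0\}$. This concentration is an instance of Laplace's method, and Yang [26] pointed it out as an obstacle to tail index regression. We use it to identify the subspace: the variance vanishes in the $q$ relevant directions and in no orthogonal direction. A correction by least squares then gives a polynomial rate. We know of no earlier estimator of a TDR subspace that combines arbitrary $q$, a sample size nearly linear in $p$, polynomial computing time and no linearity condition.

Several tools are borrowed. Variances within slices of the response are used in [7, 1] and by Li *et al.* [19]. Eigenvalues are bounded by the small-ball method of Koltchinskii and Mendelson [18]. The correction combines structure adaptation [17], partially linear series regression (Donald and Newey [12]) and an integration by parts, as in average derivative estimation (Härdle and Stoker [16]).

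Section 2 sets out the model and Section 3 the estimators. Section 4 gives lower bounds and shows what can go wrong without a single peak. All proofs are in the appendix.

## 2 Tail dimension reduction with a single peak

### 2.1 Definition of a single peak

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathcal S(B)$ for the column space of $B$. The distance $\operatorname{dist}$ between two subspaces is the operator norm of the difference of their orthogonal projections. For equal dimensions, it is the largest distance from a unit vector of one subspace to the other.

Let $B_0$ have $q$ orthonormal columns, $1\le q<p$, and put $\mathcal S_0=\mathcal S(B_0)$ and $U=B_0^\top X$. Let $S(y|x)=\mathbb P(Y>y|X=x)$ and $Q(\beta|x)=\inf\{y:S(y|x)\le\beta\}$. We assume that $Y$ has no atoms, choose $y_\alpha$ with $\mathbb P(Y>y_\alpha)=\alpha$, and set
$$w_\alpha(x)=S(y_\alpha|x)/\alpha .$$
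This is the density of the law of $X$ given $Y>y_\alpha$ with respect to the law of $X$. Fix a constant $K\ge\max(3,q)$.

**Definition 1.** *The tail has a single peak $u_0\in\mathbb R^q$ along $\mathcal S_0$ if there are functions $m_\alpha:\mathbb R^q\to[0,\infty)$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $\alpha\le1/K$,*
$$K^{-1}m_\alpha(U)\le w_\alpha(X)\le K\,m_\alpha(U)\quad\text{a.s.},\tag{1}$$
$$m_\alpha(u)\le\omega(\alpha)^2\quad\text{whenever }|u-u_0|>\omega(\alpha).\tag{2}$$

Suppose that the conditional right endpoints are all infinite, or are uniformly bounded. If $\mathcal S_0$ is a TDR subspace in the sense of [13], then $w_\alpha(X)=m_\alpha(U)(1+o(1))$ uniformly, with $m_\alpha(u)=\mathbb P(Y>y_\alpha|U=u)/\alpha$. Condition (1) is then weaker than the TDR property. Condition (2) says that $m_\alpha\to0$ uniformly outside each neighbourhood of $u_0$, at any speed.

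If $X$ has a positive density, $\mathcal S_0$ is the smallest subspace satisfying (1). Indeed, suppose that (1) also holds with $m'_\alpha(B_1^\top X)$. The event $\{m'_\alpha(B_1^\top X)\ge1/K\}$ has positive probability, and $m_\alpha(U)\ge K^{-3}$ on it. For small $\alpha$, (2) shows that $U$ is bounded on this event, which forces $\mathcal S_0\subset\mathcal S(B_1)$.

**Conditions on the covariate.**

- **(X1)** For every $B$ with $q$ or $q+1$ orthonormal columns, $B^\top X$ has a density bounded by $K$.
- **(X2)** For every unit vector $a$, $\mathbb E\exp(|a^\top X|/K)\le2$.
- **(X3)** The density of $U$ is at least $1/K$ on the ball with centre $u_0$ and radius $1/K$.

Conditions (X1) and (X2) hold, with $K$ free of $p$, for isotropic log-concave vectors [21] and for vectors with independent, centred, uniformly sub-exponential coordinates with uniformly bounded densities [22]. They are preserved by mixtures. Condition (X3) is what we mean by an interior peak. No form or smoothness is imposed on $\mathbb E(X|U)$ or $\operatorname{Var}(X|U)$.

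**Regularity condition.** Polynomial rates need one more assumption. For $s>1$, let $\|\cdot\|_{C^s}$ be the Hölder norm on $\mathbb R^q$, which includes the supremum norms of the derivatives of orders $0$ to $\lceil s\rceil-1$.

- **(R)** There are $s>1$ and $\kappa\in(0,\infty]$ such that, for all $\alpha\le1/K$,
$$\|m_\alpha\|_{C^s}\le K\ln^K(1/\alpha),\qquad|w_\alpha(X)-m_\alpha(U)|\le K\alpha^\kappa\ln^K(1/\alpha)\quad\text{a.s.}$$

The value $\kappa=\infty$ means that $w_\alpha(X)=m_\alpha(U)$.

The dimension $p$ and the law of $(X,Y)$ may change with $n$, while $q,K,\omega,s,\kappa$ are fixed. The positive constants $c,C$ depend only on these fixed quantities and may change from line to line.

### 2.2 Examples

A function $f$ has an *isolated maximum* at $u_0$ if $f(u_0)-\sup_{|u-u_0|>r}f(u)>0$ for every $r>0$. When $f$ changes with $n$, these gaps are assumed to be bounded below for each $r$.

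**Example 1 (heavy tails).** Let $G(y,u)=L(u)y^{-1/\gamma(u)}$. The functions $L$ and $\gamma$ take values in $[1/K,K]$ and have $C^s$ norm at most $K$, and $\gamma$ has an isolated maximum at $u_0$. Assume that, for some $\kappa<\infty$, all $x$ and all $y\ge K$,
$$\left|\frac{S(y|x)}{G(y,B_0^\top x)}-1\right|\le K\,G(y,B_0^\top x)^\kappa .\tag{3}$$
The body of the distribution may depend on all of $x$.

**Example 2 (multi-index regression).** Let $Y=\mu(U)+\varepsilon$, where $\varepsilon$ is standard Gaussian and independent of $X$, $\|\mu\|_{C^s}\le K$, and $\mu$ has an isolated maximum at $u_0$.

**Example 3 (finite endpoint).** Let $Y\le\mu(U)$, where $\mu$ is $K$-Lipschitz with an isolated maximum at $u_0$. Assume that $t^{-b}\,\mathbb P(Y>\mu(U)-t|X)\in[1/K,K]$ for a fixed $b>0$ and all $t\in(0,1/K]$.

**Proposition 1.** *Assume (X3). After enlarging $K$, Definition 1 holds in all three examples. Condition (R) holds in Example 1, and in Example 2 with $\kappa=\infty$.*

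Lower local maxima are allowed in any number. Monotone links, including those in the simulations of [13], have no interior peak and are not covered. Conversely, the criterion of [13] can fail in the present model. Take $X$ standard Gaussian in $\mathbb R^2$ and $Y$ conditionally Pareto with index $1+\exp(-X_1^2)$. By symmetry, that criterion, with the partition of [13, Section 4.1], also vanishes at the irrelevant direction $(0,1)^\top$.

## 3 Estimation under a single peak model

We observe $n$ independent copies of $(X,Y)$.

### 3.1 Estimation of the subspace and of its dimension

Let $\widehat\Sigma$ be the empirical covariance matrix of the covariates attached to the $k$ largest responses. Let $\widehat q$ be the number of its eigenvalues not exceeding $\lambda_*=2^{-10}K^{-8}$, and let $\widetilde{\mathcal S}$ be the span of the corresponding eigenvectors.

**Theorem 1.** *Assume Definition 1 and (X1)–(X3). If $k/p\to\infty$ and $k/n\to0$, then*
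$$\mathbb P(\widehat q=q)\to1\qquad\text{and}\qquad\operatorname{dist}(\widetilde{\mathcal S},\mathcal S_0)=O_{\mathbb P}\big(\omega(2k/n)\big).$$

**Remarks.**

- The choice $k=\lceil\sqrt{np}\,\rceil$ works whenever $p/n\to0$. Any smaller positive constant can replace $\lambda_*$.
- No smoothness, domain of attraction or second-order condition is used. In Example 1, the scale $L$ could depend on all of $x$. The theorem then estimates the tail index subspace of [14].
- In Examples 1 and 2, this bound is in general only logarithmic in $n/k$. The next section improves it.

### 3.2 Correction of the estimated subspace

Suppose that $B$ has $q$ orthonormal columns and that $\mathcal S(B)$ is close to $\mathcal S_0$. Then $\mathcal S_0=\mathcal S(B+A)$ for a small matrix $A$ with $B^\top A=0$. With $Z=B^\top X$, we can write
$$m_\alpha(U)=g(Z+A^\top X)\approx g(Z)+\big(A\nabla g(Z)\big)^\top X .$$
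A partially linear regression of the exceedance indicator therefore estimates $A\nabla g(z)$, up to the factor $\alpha$. Since $g$ nearly vanishes away from its peak, integration by parts gives $\int A\nabla g(z)\,z^\top dz\approx-A\int g$. This identifies $A$.

**Correction step.** The input is $B$, a bound $\theta$ on its error, and two fresh batches of $N=\lfloor n/(6\ln n)\rfloor$ observations. Put $\sigma=\min(s-1,1)$ and
$$\ell=\ln(1/\theta),\quad\alpha=\ell^{-1}\big(\theta\ell^{-K-1}\big)^{1/\kappa},\quad R=\frac1{4K\sqrt q},\quad r=\frac{2R}{\lceil\ell^{(K+2)/\sigma}\rceil}.$$

1. In the first batch, let $z_0$ be the mean of the $Z_i$ attached to the $\lceil N\alpha\rceil$ largest responses, and let $y$ be the next largest response.
2. Split $\mathcal C=z_0+[-R,R]^q$ into cubes $\mathcal C_j$ with side $r$ and centres $z_j$. Split each $\mathcal C_j$ into $\lfloor r(N/\ln n)^{1/q}\rfloor^q$ equal subcubes.
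3. For each $j$, take the observations of the second batch with $Z_i\in\mathcal C_j$. Let $\overline W_j$ be the mean of their indicators $W_i=\mathbb I_{\{Y_i>y\}}$. Fit $f(Z_i)+a^\top X_i$ to the $W_i$ by least squares, where $B^\top a=0$ and $f$ is a polynomial of degree at most $\lceil s\rceil-1$ on each subcube. Call the fitted vector $\widehat a_j$.
4. Return an orthonormal basis of $\mathcal S(B+\widehat A)$, where
$$\widehat A=-\sum_j\widehat a_j(z_j-z_0)^\top\Big/\sum_j\overline W_j .\tag{4}$$

If one of these quantities is undefined, return $B$.

**The estimator.** For constants $\theta_0,D>0$, put
$$\epsilon_n=(\ln n)^D\left[(p/n)^{1/(2+1/\kappa)}+n^{-s/q}\right].$$
Compute $\widehat q$ and $\widetilde{\mathcal S}$ from the first third of the sample, with $k=\lceil\sqrt{np}\,\rceil$, and use $\widehat q$ in place of $q$ from then on. Starting from $\widetilde{\mathcal S}$, apply the correction step with $\theta=\theta_0,\theta_0/2,\theta_0/4,\dots$ as long as $\theta>\epsilon_n$. For large $n$ there are at most $\ln n$ steps, so the second third of the sample suffices. Denote the result by $\widehat B$.

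**Theorem 2.** *Assume Definition 1, (X1)–(X3) and (R). There are $\theta_0$ and $D$, depending only on $K,\omega,s,\kappa$, with the following property. If $\epsilon_n\to0$, then with probability tending to one,*
$$\widehat q=q,\qquad\operatorname{dist}\big(\mathcal S(\widehat B),\mathcal S_0\big)\le\epsilon_n,$$
*and the computation takes $O(np^2+n\ln n)$ arithmetic operations.*

**Remarks.**

- An eigendecomposition is counted as $O(p^3)$ operations. Apart from sorting, the total cost has the order of one linear regression.
- The dimension $p$ may be as large as $n$ divided by a power of $\ln n$.
- In Example 2 with $q\le2s$, the rate is $\sqrt{p/n}$ up to logarithms. The theorem thus also applies to ordinary dimension reduction.

### 3.3 Conditional extreme quantile estimation

Consider Example 1, and put
$$\tau_n=\epsilon_n+n^{-1/(2+q/s+1/\kappa)} .$$
Given $x$, split the last third of the sample into two halves. Keep the observations for which $\widehat B^\top X_i$ lies in the cube with centre $\widehat B^\top x$ and side $\tau_n^{1/s}$. Let $y$ be the empirical quantile of order $1-\tau_n^{1/\kappa}$ of the responses kept in the first half.

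In the second half, for $y'\in\{y,2y\}$, regress $\mathbb I_{\{Y_i>y'\}}$ on polynomials of degree at most $\lceil s\rceil-1$ in $\widehat B^\top X_i$. Let $\widehat S(y')$ be the fitted value at $\widehat B^\top x$. We extrapolate as in Weissman [24]:
$$\widehat\gamma=\frac{\ln2}{\ln\big(\widehat S(y)/\widehat S(2y)\big)},\qquad\check Q(\beta|x)=y\big(\widehat S(y)/\beta\big)^{\widehat\gamma}.$$

**Theorem 3.** *Assume Example 1, (X1)–(X3) and $p\le n^{1-c_0}$ for some $c_0>0$. Let $x$ be either a deterministic point with $|x|\le K$ or an independent copy of $X$. Let $E$ be the event that the density of $U$ is at least $1/K$ on the ball with centre $B_0^\top x$ and radius $1/K$. Then, for some $C$,*
$$\mathbb P\left(E\cap\left\{\sup_{\beta\le1/n}\frac{\big|\ln\big(\check Q(\beta|x)/Q(\beta|x)\big)\big|}{\ln(1/\beta)}>\tau_n\ln^Cn\right\}\right)\to0 .$$

## 4 Optimality and the role of the peak

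### 4.1 Lower bounds

Let $\mathcal H$ be the class of laws that satisfy Example 1, (X1)–(X3) and $\gamma(u_0)-\gamma(u)\ge\min(|u-u_0|^2,1)/K$. The results of Section 3 hold uniformly on $\mathcal H$. Write $e_1,\dots,e_p$ for the canonical basis.

**Theorem 4.** *Fix $q$, $s>1$ and $\kappa<\infty$, and let $K$ be large enough. There is $c>0$ such that the following hold for large $n$, even if $X$ is known to be standard Gaussian.*

*(i) Every estimator $\widehat{\mathcal S}$ satisfies $\sup_{\mathcal H}\mathbb P\big(\operatorname{dist}(\widehat{\mathcal S},\mathcal S_0)\ge c\delta_n\big)\ge c$ with $\delta_n=\min(1,\sqrt{p/n})$. If $p\le n$, this also holds with $\delta_n=(p/n)^{1/(2+1/\kappa)}/\ln^2n$.*

*(ii) Let $\beta\le1/n$, and let $B_0=(e_1,\dots,e_q)$ be known. Every estimator $\widehat Q$ satisfies*
$$\sup_{\mathcal H}\mathbb P\left(\big|\ln\big(\widehat Q/Q(\beta|e_1)\big)\big|\ge c\,n^{-1/(2+q/s+1/\kappa)}\,\frac{\ln(1/\beta)}{\ln^2n}\right)\ge c .$$

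The condition $p/n\to0$ is therefore necessary for uniform consistency. Up to logarithms, Theorem 2 is optimal on $\mathcal H$ when $q\le s(2+1/\kappa)$. For every $q$, and again up to logarithms, Theorem 3 attains the best pointwise rate possible with $B_0$ known as long as $p\le n^{(q/s)/(2+q/s+1/\kappa)}$.

### 4.2 Models without a single peak

Two peaks of equal height can already defeat spectral methods. The link and the argument below are taken from the theory of Gaussian single-index models (Damian *et al.* [9]).

**Proposition 2.** *Let $X$ be standard Gaussian, $|b|=1$, and $S(y|x)=y^{-1/\gamma(b^\top x)}$ for $y\ge1$, with $\gamma(u)=1+u^2e^{-u^2}$. Then $\mathbb E(X|Y)=0$ and $\operatorname{Var}(X|Y)=I_p$.*

*Moreover, let $\mathbb P_1$ be the law of the sample when $b$ is uniform on the sphere, and let $\mathbb P_0$ be its law when $X$ and $Y$ are independent with the same marginals. Suppose that $\Delta\le n/2$ and $n\Delta=o(p^2)$. Every statistic $T\in L^2(\mathbb P_0)$ that is a polynomial of degree at most $\Delta$ in the covariates, with coefficients depending on the responses, satisfies*
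$$|\mathbb E_1T-\mathbb E_0T|\le o(1)\sqrt{\operatorname{Var}_0T}.$$

This limits low-degree polynomial tests only. With no condition on the shape of the tail and no rate in the TDR property, every estimator fails.

**Proposition 3.** *Let $p\ge3$. Let $\mathcal P$ be the class of laws for which $X$ is standard Gaussian and every $S(\cdot|x)$ is regularly varying with index $-1$.*

*(i) No estimator of the minimum TDR subspace is consistent under every law in $\mathcal P$ for which this subspace is a line.*

*(ii) No estimator of its dimension is consistent under every law in $\mathcal P$.*

## Conclusion

Tail conditional independence and regular variation do not by themselves make the TDR subspace estimable. A single interior peak does, under (X1)–(X3), and it also makes the computation cheap for every fixed $q$. The results do not cover monotone links, or directions that affect only the scale of a heavy tail. The procedure uses the constants of the model, its logarithmic factors are not optimized, and its finite-sample behaviour has not been studied.

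## Appendix – Proofs

### Preliminary results

Applying (X2) to the columns of a $p\times q$ matrix $A$ gives
$$\mathbb P(|A^\top X|>t)\le2q\exp\big(-t/(K\sqrt q\,\|A\|)\big).\tag{5}$$
Integrating this bound shows that, for every event $E$ of positive probability and $1\le j\le8$,
$$\mathbb E\big(|A^\top X|^j\,\big|\,E\big)^{1/j}\le C\|A\|\ln\big(e/\mathbb P(E)\big).\tag{6}$$
By (5) and (X3), $|u_0|\le C$. Let $\mathbb P_\alpha$ be the law given $Y>y_\alpha$. From (1) and (2),
$$\mathbb E_\alpha|U-u_0|^2\le\omega(\alpha)^2+K\omega(\alpha)^2\,\mathbb E|U-u_0|^2\le C\omega(\alpha)^2 .\tag{7}$$
Since $\mathbb Ew_\alpha(X)=1$, we also have $1/K\le\mathbb Em_\alpha(U)\le K$.

Let $y$ be the $(k+1)$-th largest of $N$ responses, and let $\widehat\alpha$ be the marginal survival function at $y$. Then $\widehat\alpha$ has the Beta$(k+1,N-k)$ law, so $N\widehat\alpha/k\in[2/3,3/2]$ with probability at least $1-C/k$. Given $y$, the $k$ observations with larger responses, taken in random order, are independent with law $\mathbb P_{\widehat\alpha}$.

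The first lemma is the small-ball bound.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, let $\zeta>0$, and let $\mathcal F$ be a $d$-dimensional linear space of measurable functions. There are absolute constants $c_1,C_1>0$ such that, if $N\ge C_1d$, the following holds with probability at least $1-8e^{-c_1N}$. Every $f\in\mathcal F$ with $\mathbb P(|f(\xi)|\le\zeta)\le1/4$ satisfies $\sum_if(\xi_i)^2\ge N\zeta^2/2$.*

**Proof** – The sets $\{f\le\zeta\}$ have Vapnik–Chervonenkis dimension at most $d+1$ [10, Theorem 13.9]. The sets $\{|f|\le\zeta\}$ therefore pick out at most $(eN/(d+1))^{2(d+1)}$ subsets of $N$ points. By [10, Theorem 12.5], the probability that one of their empirical frequencies is wrong by more than $1/4$ is at most $8e^{-N/512}$ times this number. Outside that event, each $f$ in the statement exceeds $\zeta$ in absolute value at half of the points or more. ∎

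The second lemma hides a change of tail index far in the tail, in the spirit of Hall and Welsh [15].

**Lemma 2.** *Let $\kappa<\infty$, $\lambda,\lambda_0\in[1/3,1]$, $\epsilon\in(0,1/8]$ and $t=\ln(1/\epsilon)/(\kappa\lambda_0)$. Assume that $(t+1)|\lambda-\lambda_0|\le\epsilon$. There is a continuous survival function $S$ on $[1,\infty)$ such that*
$$|y^\lambda S(y)-1|\le Cy^{-\kappa\lambda}\ \text{ for }y\ge1,\qquad S(y)=y^{-\lambda}\ \text{ for }y\ge e^{t+1}.$$
*Its Kullback–Leibler divergence from the Pareto law $y^{-\lambda_0}$ is at most $C\epsilon^{2+1/\kappa}$, and is zero if $\lambda=\lambda_0$. Here $C$ depends only on $\kappa$.*

**Proof** – Give $\ln Y$ the hazard rate $\nu$ equal to $\lambda_0$ on $[0,t)$, to $\lambda_0+(t+1)(\lambda-\lambda_0)$ on $[t,t+1)$, and to $\lambda$ afterwards. The cumulative hazard at $v$ equals $\lambda v$ for $v\ge t+1$. For $v\le t+1$, it is within $\epsilon$ of $\lambda v$, and $e^{-\kappa\lambda v}\ge c\epsilon$. This proves the two claims on $S$. Since $|\nu-\lambda_0|\le\epsilon$, the divergence is
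$$\int_t^\infty S(e^v)\Big(\nu\ln\frac\nu{\lambda_0}-\nu+\lambda_0\Big)dv\le C\epsilon^2e^{-\lambda_0t}=C\epsilon^{2+1/\kappa}.\qquad∎$$

### Proofs of main results

**Proof of Proposition 1** – In Example 1, put
$$m_\alpha=G(y_\alpha,\cdot)/\alpha,\quad t=\ln y_\alpha,\quad\psi=1/\gamma-1/\gamma(u_0),\quad F(v)=e^{-tv}.$$
In Example 2, let $\overline\Phi$ be the Gaussian survival function, and put $L=1$ and
$$m_\alpha=\overline\Phi(y_\alpha-\mu)/\alpha,\quad t=y_\alpha-\mu(u_0),\quad\psi=\mu(u_0)-\mu,\quad F(v)=\overline\Phi(t+v)/\overline\Phi(t).$$
In both cases $t\to\infty$ as $\alpha\to0$, $t\le C\ln(1/\alpha)$, and (1) holds for small $\alpha$. Moreover $m_\alpha=\rho\,L\cdot(F\circ\psi)$ for some number $\rho$.

The function $\psi$ is nonnegative with bounded $C^s$ norm. On its range, $F(v)\le e^{-tv}$ and $|F^{(j)}(v)|\le Ct^j$ for $j\le\lceil s\rceil$. Also $F(\psi(u))\ge c$ when $|u-u_0|\le1/t$. Since $\mathbb Em_\alpha(U)\le K$, (X3) gives $\rho\le Ct^q$. Thus $m_\alpha\le Ct^qe^{-t\psi}$, which tends to zero uniformly outside each neighbourhood of $u_0$. This proves (2).

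The chain rule gives $\|m_\alpha\|_{C^s}\le Ct^{q+\lceil s\rceil}$. In Example 1, (3) gives $|w_\alpha(X)-m_\alpha(U)|\le K\alpha^\kappa m_\alpha(U)^{1+\kappa}\le C\alpha^\kappa t^{q(1+\kappa)}$. In Example 2 this difference is zero. Hence (R) holds.

In Example 3, $y_\alpha\to\mu(u_0)$. The function $m_\alpha=(\mu-y_\alpha)_+^b/\alpha$ satisfies (1) for small $\alpha$ and vanishes outside a shrinking neighbourhood of $u_0$. ∎

**Proof of Theorem 1** – Condition on the $(k+1)$-th largest response. With probability tending to one, $\widehat\alpha\le2k/n$. Write $\omega=\omega(2k/n)$, and let $\varrho^2$ be the mean of $|U_i-u_0|^2$ over the $k$ retained observations. By (7), $\varrho=O_{\mathbb P}(\omega)$. Moreover
$$b^\top\widehat\Sigma b\le\varrho^2|b|^2\qquad\text{for }b\in\mathcal S_0.\tag{8}$$

Let $a$ be a unit vector orthogonal to $\mathcal S_0$, and let $t\in\mathbb R$. Once $\omega\le1/K$, (X3) gives $\int_{|u-u_0|\le\omega}m_{\widehat\alpha}\le K\,\mathbb Em_{\widehat\alpha}(U)\le K^2$. The density of $(U,a^\top X)$ is at most $K$. By (1) and (2),
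$$\mathbb P_{\widehat\alpha}(|a^\top X-t|\le\zeta)\le K\omega^2+2K^2\zeta\int_{|u-u_0|\le\omega}m_{\widehat\alpha}(u)\,du\le K\omega^2+2K^4\zeta .$$
For $\zeta=1/(16K^4)$ and large $n$, this is at most $1/4$. Apply Lemma 1 to the affine functions. With probability tending to one,
$$a^\top\widehat\Sigma a\ge2\lambda_*|a|^2\qquad\text{for all }a\perp\mathcal S_0.\tag{9}$$

By the Courant–Fischer theorem, (8) and (9) imply that $\widehat\Sigma$ has $q$ eigenvalues at most $\varrho^2$ and $p-q$ eigenvalues at least $2\lambda_*$. Hence $\widehat q=q$ when $\varrho^2\le\lambda_*$. In that case, write a unit vector $v\in\widetilde{\mathcal S}$ as $b+a$, with $b\in\mathcal S_0$ and $a\perp\mathcal S_0$. Then
$$\sqrt{2\lambda_*}\,|a|\le|\widehat\Sigma^{1/2}a|\le|\widehat\Sigma^{1/2}v|+|\widehat\Sigma^{1/2}b|\le2\varrho .\qquad∎$$

Theorem 2 rests on the following property of one correction step.

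**Proposition 4.** *Under the assumptions of Theorem 2, there are $\theta_0$ and $D$ such that the following holds for large $n$. Let $\epsilon_n\le\theta\le\theta_0$, and let $B$ be deterministic with $\operatorname{dist}(\mathcal S(B),\mathcal S_0)\le\theta$. With probability at least $1-C/\ln^2n$, the correction step returns a subspace within $\theta/2$ of $\mathcal S_0$.*

**Proof of Proposition 4** – The constants below do not depend on $\theta$, and $\theta_0$ is taken small enough at each stage. Put $\Lambda=\ell^K$ and $\omega=\omega(2\alpha)$. Note that $\ln(1/\alpha)\le C\ell$, that $\ell\le\ln n$, and that $\omega\to0$ as $\theta\to0$. The subcubes have side $h\le2(\ln n/N)^{1/q}$. Since $\theta\ge\epsilon_n$, a large enough $D$ ensures that
$$\Lambda h^s\le\frac\theta\ell,\qquad(\ln n)^2\sqrt{\frac{\Lambda p}{\alpha Nr^q}}\le\frac\theta\ell.\tag{10}$$
In particular, $N\alpha\ge\ln^4n$ and $Nr^q\ge p\ln^4n$.

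*Step 1: coordinates and location of the peak.* Let $H=B^\top B_0$, whose singular values lie in $[1/2,1]$, and let $A=(I_p-BB^\top)B_0H^{-1}$. Then
$$B^\top A=0,\qquad\|A\|\le2\theta,\qquad B_0=(B+A)H,\qquad U=H^\top(Z+A^\top X).\tag{11}$$
Put $z_*=H^{-\top}u_0$. With probability at least $1-C/(N\alpha)$, the level $\widehat\alpha$ of the threshold $y$ lies in $[\alpha/2,2\alpha]$. Then (6), (7) and (11) give
$$\mathbb E_{\widehat\alpha}|Z-z_*|^2\le C(\omega^2+\theta^2\ell^2)\le(R/8)^2 .$$
By Chebyshev's inequality, $|z_0-z_*|\le R/4$ except with probability $C/(N\alpha)$. We condition on a first batch with these two properties.

Put $w=w_{\widehat\alpha}$ and $g(z)=m_{\widehat\alpha}(H^\top z)$. By (R),
$$\|g\|_{C^s}\le C\Lambda,\qquad|w(X)-g(Z+A^\top X)|\le C\theta/\ell.\tag{12}$$
The cube $\mathcal C$ contains the ball with centre $z_*$ and radius $3R/4$, and lies in the concentric ball with radius $1/(2K)$. The density of $Z+A^\top X$ is therefore at least $c$ on $\mathcal C$, and it is at most $K$ everywhere. By (2), $g\le\omega^2$ on the boundary of $\mathcal C$ and outside it. Since $\mathbb Eg(Z+A^\top X)\ge1/K$,
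$$M:=\int_{\mathcal C}g\ge(1/K-\omega^2)/K\ge c.\tag{13}$$

*Step 2: the regressions are well conditioned.* We have $Z\in\mathcal C_j$ if $Z+A^\top X$ lies in the concentric cube of side $r/2$ and $|A^\top X|\le r/4$. By (5),
$$\mathbb P(Z\in\mathcal C_j)\ge cr^q-Ce^{-cr/\theta}\ge cr^q.\tag{14}$$
So $\mathcal C_j$ receives $N_j\ge cNr^q$ observations, except with probability $C/(Nr^q)$. Given which observations these are, they are independent with the law of $(X,Y)$ given $Z\in\mathcal C_j$.

For any measurable $f$ and any unit vector $a$ with $B^\top a=0$, (X1) and (14) give
$$\mathbb P\big(|f(Z)+a^\top X|\le\zeta\,\big|\,Z\in\mathcal C_j\big)\le\frac{2K\zeta r^q}{cr^q}\le\frac14$$
for a small constant $\zeta$. The regression space has dimension at most $p+CNr^q/\ln n=o(N_j)$. By Lemma 1 and homogeneity, except with probability $8e^{-c_1N_j}$,
$$\sum_{i:Z_i\in\mathcal C_j}\big(f(Z_i)+a^\top X_i\big)^2\ge cN_j|a|^2\tag{15}$$
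for all $(f,a)$ allowed in the regression. Hence $\widehat a_j=T_jW$, where the matrix $T_j$ depends only on the covariates and maps $(f(Z_i)+a^\top X_i)_i$ to $a$. Its rank is at most $p$. Least squares is an orthogonal projection, so (15) gives $\|T_j\|^2\le C/N_j$.

*Step 3: bias.* Let $a_j=A\nabla g(z_j)$. On each subcube, let $f_j$ be the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$ at its centre. By (10) and (12), when $Z\in\mathcal C_j$,
$$w(X)=f_j(Z)+a_j^\top X+\eta_j(X),\qquad|\eta_j(X)|\le C\frac\theta\ell+C\Lambda\big(r^\sigma|A^\top X|+|A^\top X|^{1+\sigma}\big).$$
By (6) and (14), the conditional $L^4$ norm of $\eta_j$ is at most
$$C\big(\theta/\ell+\Lambda r^\sigma\theta\ell+\Lambda(\theta\ell)^{1+\sigma}\big)\le C\theta/\ell,$$
since $\Lambda r^\sigma\le C\ell^{-2}$. Similarly, the conditional $L^2$ norm of $w(X)-g(z_j)$ is at most $C/\ell$.

By Chebyshev's inequality, except with probability $C/N_j$, the empirical root mean square of $\eta_j$ in $\mathcal C_j$ is at most $C\theta/\ell$, and the empirical mean of $w$ is within $C/\ell$ of $g(z_j)$. There are at most $r^{-q}$ cubes, so the exceptional events of Steps 2 and 3 have total probability at most $C/(Nr^{2q})=o(1/\ln^2n)$.

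*Step 4: noise.* Given the covariates, the variables $\xi_i=W_i-\widehat\alpha w(X_i)$ are independent and centred, with variance at most $C\alpha\Lambda$. Let $\overline\xi_j$ be their mean in $\mathcal C_j$. Both $|T_j\xi|^2$ and $\overline\xi_j^{\,2}$ have conditional expectation at most $C\alpha\Lambda p/N_j$. By Markov's inequality and (10), except with probability $1/\ln^2n$,
$$\frac{r^q}{\widehat\alpha}\sum_j\big(|T_j\xi|+|\overline\xi_j|\big)\le C\frac\theta\ell .$$
Together with Step 3, this gives
$$r^q\sum_j\Big|\frac{\widehat a_j}{\widehat\alpha}-A\nabla g(z_j)\Big|\le C\frac\theta\ell,\qquad r^q\sum_j\Big|\frac{\overline W_j}{\widehat\alpha}-g(z_j)\Big|\le\frac C\ell.\tag{16}$$

*Step 5: integration by parts.* The Riemann sums of $g$ and of $\nabla g(z)(z-z_0)^\top$ over $\mathcal C$ have errors $O(\Lambda r^\sigma)=O(1/\ell)$. Since $g\le\omega^2$ on the boundary of $\mathcal C$,
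$$\int_{\mathcal C}\nabla g(z)(z-z_0)^\top dz=-MI_q+O(\omega^2).$$
By (16), in operator norm,
$$-\frac{r^q}{\widehat\alpha}\sum_j\widehat a_j(z_j-z_0)^\top=MA+O\big(\theta(\ell^{-1}+\omega^2)\big),\qquad\frac{r^q}{\widehat\alpha}\sum_j\overline W_j=M+O(\ell^{-1}).$$
With (4) and (13), we obtain $\|\widehat A-A\|\le C\theta(\ell^{-1}+\omega^2)\le\theta/2$.

Finally, since $B^\top\widehat A=0$, a unit vector $(B+\widehat A)v$ has $|v|\le1$. It is thus within $\theta/2$ of $(B+A)v\in\mathcal S_0$. ∎

**Proof of Theorem 2** – Since $\epsilon_n\to0$, we have $p/n\to0$. By Theorem 1, $\widehat q=q$ and $\operatorname{dist}(\widetilde{\mathcal S},\mathcal S_0)\le\theta_0$ with probability tending to one. As $\epsilon_n\ge n^{-1/2}$, there are at most $\ln n$ steps. Each uses fresh data, so Proposition 4 applies conditionally, and all steps succeed except with probability $C/\ln n$. Since $q\le K$, the constants $\theta_0$ and $D$ can be chosen independently of $q$.

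Sorting costs $O(n\ln n)$ and the spectral step costs $O(np^2)$. In a cube $\mathcal C_j$, projecting out the polynomials subcube by subcube costs $O(N_jp)$. The remaining least squares problem costs $O(N_jp^2)$, since $N_j\ge p$. Summing over cubes and steps gives the stated cost. ∎

**Proof of Theorem 3** – Condition on a matrix $\widehat B$ satisfying the conclusion of Theorem 2, and use (11) with $B=\widehat B$. Write $\tau=\tau_n$, $h=\tau^{1/s}$, $\alpha=\tau^{1/\kappa}$, $z=\widehat B^\top x$ and $u=B_0^\top x$. We work on $E$, and each assertion below fails with probability tending to zero.

By (5), $|A^\top x|$ and all the $|A^\top X_i|$ in the last third of the sample are at most $\tau\ln^2n$. This is $o(h)$, because $s>1$ and $\tau$ is bounded by a negative power of $n$. As in (14), the cube around $z$ has probability at least $ch^q$. Each half therefore keeps a number $N'\ge cnh^q$ of observations, and $N'\alpha\ge c\tau^{-2}$.

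The kept observations satisfy $|U_i-u|\le Ch$, and $h\ln n\to0$. By (3), $S(y'|X_i)\sim G(y',u)$ uniformly at the two levels $y'$ where $G(y',u)$ equals $\alpha/2$ and $2\alpha$. Chebyshev's inequality, applied to the numbers of exceedances of these levels, gives $G(y,u)\in[\alpha/2,2\alpha]$.

For $y'\in\{y,2y\}$, the function $v\mapsto G(y',H^\top v)$ has $C^s$ norm at most $\alpha\ln^Cn$ within distance $Ch$ of $z$. Let $\Pi$ be its Taylor polynomial at $z$. By (3) and (11),
$$|S(y'|X_i)-\Pi(Z_i)|+|\Pi(z)-G(y',u)|\le\alpha\tau\ln^Cn .$$

Given that $Z$ lies in the cube, $(Z-z)/h$ has a bounded density. By compactness, the volume of the part of the unit cube where a polynomial of the given degree with unit coefficient vector is smaller than $\zeta$ in absolute value tends to zero with $\zeta$, uniformly. The Gram matrix of the monomials is thus bounded below, and so is its empirical version. The fitted value is consequently a linear combination of the indicators that reproduces polynomials and whose squared weights sum to at most $C/N'$. Its bias is at most $\alpha\tau\ln^Cn$, and its standard deviation is at most $C\sqrt{\alpha/N'}\le C\alpha\tau$. Hence
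$$|\widehat S(y')/G(y',u)-1|\le\tau\ln^Cn,\qquad|\widehat\gamma-\gamma(u)|\le\tau\ln^Cn .$$
Finally, (3) gives $\ln Q(\beta|x)=\ln y+\gamma(u)\ln(G(y,u)/\beta)+O(\beta^\kappa)$, and $\beta^\kappa\le\tau$ for $\beta\le1/n$. Comparing with the definition of $\check Q$ completes the proof. ∎

**Proof of Theorem 4** – We use two standard bounds [23, Theorems 2.5 and 2.2]. Suppose that $J+1$ laws of the sample have parameters at mutual distances at least $2\delta$. If $J\ge2$ and their divergences from the first law are at most $(\ln J)/16$, then every estimator errs by at least $\delta$ with probability at least $1/4$ under one of them. If $J=1$ and the divergence is at most $1$, the same holds with probability $1/(4e)$.

Our first law has standard Gaussian $X$, $B_0=(e_1,\dots,e_q)$, $\gamma_0(u)=1+e^{-|u|^2}$ and $S(y|x)=y^{-\lambda_0(x)}$, where $\lambda_0(x)=1/\gamma_0(B_0^\top x)$.

(i) Choose $J=2^{p-q}$ unit vectors $v\perp\mathcal S_0$ at mutual distances at least $1/2$. For small $\delta$, obtain $B_v$ from $B_0$ by replacing $e_1$ with $e_1\cos\delta+v\sin\delta$. The $J+1$ subspaces are at mutual distances at least $c\delta$. With $\lambda_v(x)=1/\gamma_0(B_v^\top x)$,
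$$|\lambda_v(x)-\lambda_0(x)|\le C\delta(|x_1|+|v^\top x|).$$
The exact Pareto laws $y^{-\lambda_v(x)}$ give divergences at most $Cn\delta^2$. Since $p-q\ge p/(q+1)$, taking $\delta=c\min(1,\sqrt{p/n})$ proves the first bound.

For the second, take $\epsilon=c_2(p/n)^{1/(2+1/\kappa)}$ and $\delta=\epsilon/\ln^2n$. Given $X=x$, use the law of Lemma 2 with $\lambda=\lambda_v(x)$ when its assumption holds, and the exact Pareto law $y^{-\lambda_v(x)}$ otherwise. These laws belong to $\mathcal H$ for large $K$. The second case requires $|x_1|+|v^\top x|>c\ln n$, which has probability $o(1/n)$, and its conditional divergence is bounded. The divergences of the samples are therefore at most $Cc_2^2p+o(1)$, which is at most $(\ln J)/16$ for small $c_2$.

(ii) Let $\varphi$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\varphi(0)=1$. Take $\epsilon=c_2n^{-1/(2+q/s+1/\kappa)}$ and
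$$\gamma_1(u)=\gamma_0(u)+\frac\epsilon{\ln^2n}\,\varphi\Big(\frac{u-B_0^\top e_1}{\epsilon^{1/s}}\Big).$$
Apply Lemma 2 with $\lambda=1/\gamma_1(B_0^\top x)$. For large $n$, the resulting law belongs to $\mathcal H$. The divergence of the samples is at most $Cn\epsilon^{2+1/\kappa+q/s}\le1$ for small $c_2$. Since $1/n=o(\epsilon^{1/\kappa})$, the quantile of level $\beta$ lies in the exact Pareto range. The two values of $\ln Q(\beta|e_1)$ thus differ by $\epsilon\ln(1/\beta)/\ln^2n$. ∎

**Proof of Proposition 2** – Let $U=b^\top X$, with density $\phi$. Since $\gamma(u)=1+2\pi(u\phi(u))^2$, a nontrivial set $\{\gamma>t\}$ has the form $\{a<|u|<a'\}$ with $a\phi(a)=a'\phi(a')$. As $(u\phi(u))'=(1-u^2)\phi(u)$, we get $\mathbb E(U^2-1|\gamma(U))=0$. The odd conditional moments vanish by symmetry. The response depends on $X$ only through $\gamma(U)$, which proves the first claim.

Let $h_k$ be the orthonormal Hermite polynomials, $\chi_k=\mathbb E(h_k(U)|Y)$ and $v_k=\mathbb E\chi_k^2\le1$. Then $v_0=1$, and $v_k=0$ if $k=2$ or $k$ is odd. The likelihood ratio of one observation has the Hermite expansion $\sum_k\chi_kh_k(b^\top X)$. Recall that $\mathbb E[h_k(b^\top X)h_l(b'^\top X)]$ equals $(b^\top b')^k$ if $k=l$, and zero otherwise.

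The part of degree at most $\Delta$ of $d\mathbb P_1/d\mathbb P_0-1$ therefore has squared norm
$$\sum_{1\le j\le\Delta/2}a_j\,\mathbb E(b^\top b')^{2j},$$
where $b,b'$ are independent and uniform, and $a_j$ is the coefficient of $t^j$ in $(\sum_iv_{2i}t^i)^n$. For $t\le1/2$ we have $a_j\le t^{-j}e^{2nt^2}$. Take $t=\sqrt{j/n}$, and use $\mathbb E(b^\top b')^{2j}\le(2j/p)^j$. The squared norm is at most $\sum_{j\ge1}(2e^2\sqrt{n\Delta}/p)^j$, which tends to zero. The Cauchy–Schwarz inequality concludes the proof. ∎

**Proof of Proposition 3** – Let $a=(a_1,a_2):[0,\infty)\to[0,1/4]^2$ be continuous and piecewise linear, with $a(0)=0$ and with slopes that are at most $1/8$ in absolute value and tend to zero. Then
$$S(e^t|x)=e^{-t}\big(1+a_1(t)\sin x_1+a_2(t)\sin x_2\big),\qquad t\ge0,$$
defines a law in $\mathcal P$. If two such functions agree on $[0,t]$, the laws of $n$ observations are within $ne^{-t}$ in total variation.

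A subspace is a TDR subspace exactly when it contains each $e_i$ for which $a_i\not\to0$. Sufficiency is immediate. For necessity, let $v$ be a unit vector orthogonal to a TDR subspace. By continuity in $x$, $S(y|x+v)/S(y|x)\to1$ for every $x$. Taking $x_1=-v_1/2$ and $x_2=(\pi-v_2)/2$ gives $a_1(t)\sin(v_1/2)\to0$. Hence $v_1=0$ if $a_1\not\to0$, and likewise for $v_2$.

(i) Suppose that $\widehat{\mathcal S}_n$ is consistent. We build $a$ in stages, starting with $t_1=n_0=0$. Given $a$ on $[0,t_j]$, continue it with slopes at most $1/(8j)$ to $(1/4,0)$, then to $(0,1/(4j))$, and hold it there. If it were held forever, the minimum TDR subspace would be $\mathcal S(e_2)$. So there is $n_j>n_{j-1}$ such that, under that law, $\operatorname{dist}(\widehat{\mathcal S}_{n_j},\mathcal S(e_2))\le1/3$ with probability at least $3/4$. End the holding period at a time $t_{j+1}\ge t_j+1$ with $n_je^{-t_{j+1}}\le1/4$.

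The resulting function has $a_2\to0$ and $a_1\not\to0$, so its minimum TDR subspace is $\mathcal S(e_1)$. Yet for every $j$, $\widehat{\mathcal S}_{n_j}$ is within $1/3$ of $\mathcal S(e_2)$ with probability at least $1/2$. This contradicts consistency.

(ii) Repeat the construction, moving at stage $j$ to $(1/4,1/(4j))$ and holding there. Each intermediate law has a minimum TDR subspace of dimension two, while the final law has one of dimension one. ∎
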